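# A Short Convergence Proof for Inexact Proximal Bundle Algorithms in Stochastic Quadratic Programming under Cyclic or Bernoulli Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Fadavi and Gangammanavar for their dual-based and partition-based inexact proximal bundle algorithms. The setting is convex two-stage quadratic programming with finitely many scenarios, a compact first-stage region, and strictly convex, relatively complete recourse. The active-set computations are assumed to be well defined. We give a short proof in which one inequality, written for the limit of the bundle approximations, covers both serious and null steps. The proof applies to all three sampling rules named by those authors: full, cyclic, and (almost surely) Bernoulli. For these rules, it shows that every accumulation point of the incumbents is optimal, which strengthens their conclusion. Their stated sampling requirement is only that each scenario be solved infinitely often. We show by a counterexample for each algorithm that the theorem is false in that generality.

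## 1 Introduction

We consider the two-stage stochastic quadratic program (2-SQP)

$$\min_{x\in\mathcal X}\ f(x):=q(x)+\sum_{\omega\in\Omega}p(\omega)h(x,\omega),\qquad q(x):=\tfrac12x^\top Px+c^\top x, \tag{1a}$$

where $\mathcal X$ is a polyhedron and $p(\omega)$ is the probability of scenario $\omega$. The recourse cost is the value of a quadratic program (QP):

$$h(x,\omega):=\min\{\tfrac12y^\top Qy+d^\top y \mid Dy=\xi(\omega)-C(\omega)x,\ \underline y(\omega)\le y\le\bar y(\omega)\}. \tag{1b}$$

Regularized decomposition [14] applies the proximal bundle method to two-stage problems. Its cost can be reduced by solving only some subproblems and reusing earlier solutions for the others, as in [5, 7, 11]; see [1] for a general theory of inexact oracles. Fadavi and Gangammanavar [3] propose two such algorithms for (1). One stores dual solutions. The other stores active sets and repairs them with a primal-dual active-set (PDAS) method based on [8]. Their main result, [3, Theorem 3.3], asserts that some subsequence of the incumbent solutions has only optimal accumulation points.

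The only proof of this result that we know is the one in [3]. It treats finitely many serious steps by estimating the growth of the master problem's value, and infinitely many by averaging predicted decreases, in the tradition of [6, 7]. It then appeals to the Moreau–Yosida regularization. Recent analyses of exact bundle methods, which also give rates, likewise use separate progress estimates for the two kinds of step [2, 10].

Our argument borrows several familiar ideas. Using compactness to make cutting-plane errors vanish goes back to Kelley [9]. Monotone limits of approximations appear in [4, 5], and the dual-based half of our Lemma 3.1 follows [3, 5]. Passing to a subsequence that attains an upper limit is a standard device in Lyapunov arguments. Philpott and Guan [12] pointed out, for multistage methods, that sampling along a convergent subsequence of iterates needs justification. The same issue arises here.

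### 1.1 Contributions

First, we shorten the analysis by measuring progress with the limit $\phi$ of the bundle approximations. One inequality shows that the incumbents minimize $\phi$ asymptotically, however the minorants are generated. It remains only to check that $\phi=f$ at a suitable accumulation point. We need no distinction between finitely and infinitely many serious steps, no null-step growth estimate, no averaging, no bound on subgradients, and no Moreau–Yosida regularization.

Second, we correct the sampling hypothesis. Remark 3.1 of [3] asks only that each scenario be solved infinitely often. The proof of [3, Lemma 3.1] uses more, namely that each scenario is solved infinitely often near the limit point under consideration. We prove the theorem under this latter condition and verify the condition for every sampling rule named in [3]. If $P$ is positive definite, the original requirement suffices. Without such an assumption it does not, as our counterexamples show.

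### 1.2 Organization

Section 2 establishes the one property of PDAS that we need. Section 3 describes the algorithms and completes the convergence proof. Section 4 states the counterexamples, and Section 5 concludes. Appendix A verifies the counterexamples and plays no part in the convergence proof.

## 2 Properties of the Second-stage QP

Fix a scenario and suppress it in the data. A vector $\pi=(y,\lambda,\nu,\mu)$ is *dual feasible* if $\nu,\mu\ge0$ and

$$Qy+d=D^\top\lambda+\nu-\mu. \tag{2}$$

These conditions involve neither $x$ nor $\omega$. The dual objective

$$g(\pi;x,\omega):=-\tfrac12y^\top Qy+(\xi-Cx)^\top\lambda+\underline y^\top\nu-\bar y^\top\mu$$

is affine in $x$. By QP duality, $g(\pi;x,\omega)\le h(x,\omega)$ for every dual feasible $\pi$. Equality holds when $\pi$ is a KKT point of (1b) at $x$, and such a point exists whenever (1b) is feasible and $Q\succ0$.

### 2.1 Partitions

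A *partition* $B=(\mathsf L,\mathsf U,\mathsf I)$ of the variable indices determines a square linear system, consisting of (2), $Dy=\xi-Cx$, and

$$y_i=\underline y_i,\ \mu_i=0\ \ (i\in\mathsf L);\qquad y_i=\bar y_i,\ \nu_i=0\ \ (i\in\mathsf U);\qquad \nu_i=\mu_i=0\ \ (i\in\mathsf I). \tag{3}$$

We call $B$ *regular* if this system is nonsingular. Its solution $\pi_B(x)$ is then affine in $x$. A regular partition is *optimal at $x$* if $\pi_B(x)$ is a KKT point, that is, if it also satisfies

$$\underline y\le y\le\bar y,\qquad \nu\ge0,\qquad\mu\ge0. \tag{4}$$

### 2.2 Stability of the PDAS Method

A PDAS step at $x$ selects some inequalities in (4) that $\pi_B(x)$ violates. An index with a selected violated bound moves from $\mathsf I$ to $\mathsf L$ or $\mathsf U$. An index with a selected negative multiplier moves to $\mathsf I$. Thus *every equation that a step introduces into (3) is a violated inequality turned into an equality*. The method returns $\pi_B(x)$ as soon as this vector is dual feasible. The next result holds for any selection rule.

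**Proposition 2.1.** *Let $B$ be regular and optimal at $\hat x$, and let $x^k\to\hat x$. Suppose that PDAS at $x^k$, started from $B$, visits only regular partitions and returns $\pi^k$. Then $\pi^k\to\pi_B(\hat x)$.*

*Proof.* Put $\hat\pi=\pi_B(\hat x)$, and call a regular partition $B'$ *good* if $\pi_{B'}(\hat x)=\hat\pi$. There are finitely many partitions, so $\pi_{B'}(x^k)\to\hat\pi$ uniformly over good $B'$. Since $\hat\pi$ satisfies (4), for large $k$ these vectors can violate only inequalities that are tight at $\hat\pi$. A step from a good partition therefore introduces only equations that $\hat\pi$ satisfies, and it leads to another good partition. Hence the final partition is good for all large $k$. □

## 3 The Inexact Proximal Bundle Algorithms

We use the assumptions of [3].

- **(A1)** The polyhedron $\mathcal X$ is nonempty and compact.
- **(A2)** $P\succeq0$, $Q\succ0$, and $D$ has full row rank.
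- **(A3)** Problem (1b) is feasible and $h(x,\omega)\ge L>-\infty$ for all $x\in\mathcal X$ and $\omega\in\Omega$.
- **(A4)** $\Omega$ is finite, and only $\xi,C,\underline y,\bar y$ depend on $\omega$.

Fix $\gamma,\sigma\in(0,1)$ and $w^0\in\mathcal X$, and set $f^0=q+L$. Iteration $k\ge1$ has three steps.

1. Compute the *candidate*
$$x^k=\arg\min_{x\in\mathcal X}\{f^{k-1}(x)+\tfrac\sigma2\|x-w^{k-1}\|^2\},$$
and put $\delta_k=f^{k-1}(w^{k-1})-f^{k-1}(x^k)$.
2. Choose $\Omega^k\subseteq\Omega$. For $\omega\in\Omega^k$, solve (1b) at $x^k$ to get a KKT point $\pi^k_\omega$. For the other scenarios, get a dual feasible $\pi^k_\omega$ from §3.1 or §3.2. Set
$$\ell^k=\sum_\omega p(\omega)g(\pi^k_\omega;\cdot,\omega),\qquad f^k=\max\{f^{k-1},q+\ell^k\}.$$
3. If $f^k(x^k)-f^k(w^{k-1})\le-\gamma\delta_k$, set the *incumbent* to $w^k=x^k$ (a serious step). Otherwise set $w^k=w^{k-1}$ (a null step).

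We consider infinite runs, and no minorant is added before the first subproblem has been solved. We have corrected two misprints in [3]: the missing square in its (12) and the sign of the quadratic term in its (16).

### 3.1 Dual-based Procedure

Let $\Pi^k$ be the set of KKT points computed, for any scenario, in iterations $1,\dots,k$. For $\omega\notin\Omega^k$, the vector $\pi^k_\omega$ maximizes $g(\cdot;x^k,\omega)$ over $\Pi^k$.

### 3.2 Partition-based Procedure

Let $\mathcal P^k$ be the set of optimal partitions of the subproblems solved in iterations $1,\dots,k$. For $\omega\notin\Omega^k$, PDAS is run at $(x^k,\omega)$ from every member of $\mathcal P^k$, and $\pi^k_\omega$ is an output with the largest dual objective.

The procedure in [3] inverts the reduced KKT matrix of each partition it discovers (see its (8)), and it needs an output from each PDAS call. We record these requirements explicitly.

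- **(A5)** If the partition-based procedure is used, it is well defined: the partitions encountered are regular and the PDAS calls terminate.

### 3.3 Asymptotic Convergence

A finite convex function on a polytope is upper semicontinuous [13, Theorems 10.2 and 20.5], and a supremum of continuous functions is lower semicontinuous. Hence *a finite-valued supremum of continuous convex functions on $\mathcal X$ is continuous*. If the functions form a nondecreasing sequence, Dini's theorem makes the convergence uniform.

In particular, each $h(\cdot,\omega)$ is continuous on $\mathcal X$, by duality. Since $f^{k-1}\le f^k\le f$, the function $\phi:=\sup_kf^k\le f$ is continuous and convex, and

$$\varepsilon_k:=\max_{\mathcal X}\,(\phi-f^{k-1})\to0 .$$

Let $\mathcal J_\omega=\{k\mid\omega\in\Omega^k\}$. We call a point *fully sampled* if it is an accumulation point of $\{x^k\}_{k\in\mathcal J_\omega}$ for every $\omega$. Different scenarios may use different subsequences. The first lemma shows that $\phi$ is exact at such points.

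**Lemma 3.1.** *Under (A1)–(A5), $\phi(\hat x)=f(\hat x)$ at every fully sampled point $\hat x$.*

*Proof.* Let $x^k\to\hat x$ along an index set $\mathcal K$. Since $f\ge\phi\ge q+\ell^k$ and $\phi$ is continuous, it suffices to show, for each $\omega$, that

$$\liminf_{k\in\mathcal K}\,g(\pi^k_\omega;x^k,\omega)\ge h(\hat x,\omega). \tag{5}$$

*Dual-based procedure.* The functions $h^k=\max_{\pi\in\Pi^k}g(\pi;\cdot,\omega)$ increase uniformly to a continuous function $h^\infty\le h(\cdot,\omega)$. Equality holds at $x^j$ for every $j\in\mathcal J_\omega$, and hence at $\hat x$. Therefore $g(\pi^k_\omega;x^k,\omega)=h^k(x^k)\to h(\hat x,\omega)$ along $\mathcal K$.

*Partition-based procedure.* Take a subsequence of $\{x^j\}_{j\in\mathcal J_\omega}$ that converges to $\hat x$. Some partition $B$ is obtained for $\omega$ at infinitely many of its points. Then $B\in\mathcal P^k$ for large $k$, and $B$ is optimal at $\hat x$ because the conditions (4) are closed. For large $k\in\mathcal K$, either $\omega$ is solved exactly, or $\pi^k_\omega$ is at least as good as the PDAS output from $B$. Continuity of $h$ and Proposition 2.1 give (5). □

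The second lemma shows that the algorithm minimizes $\phi$. It does not depend on the sampling rule or on the procedure.

**Lemma 3.2.** *Under (A1)–(A4), every infinite run satisfies $\phi(w^k)\to\phi^*:=\min_{\mathcal X}\phi$ and $s_k:=\|x^k-w^{k-1}\|\to0$.*

*Proof.* The optimality condition in Step 1 is

$$f^{k-1}(x^k)\le f^{k-1}(x)+\sigma\langle x^k-w^{k-1},x-x^k\rangle\qquad(x\in\mathcal X).$$

Taking for $x$ first $w^{k-1}$ and then a minimizer of $\phi$, we get

$$\sigma s_k^2\le\delta_k,\qquad \phi(x^k)\le\phi^*+\varepsilon_k+\sigma s_k\operatorname{diam}\mathcal X. \tag{6}$$

At a serious step, $\delta_k\le\phi(w^{k-1})-\phi(w^k)+\varepsilon_k$. At a null step, $w^k=w^{k-1}$ and $-\gamma\delta_k<f^k(x^k)-f^k(w^{k-1})\le\varepsilon_k-\delta_k$. So every iteration satisfies

$$\sigma s_k^2\le\phi(w^{k-1})-\phi(w^k)+\frac{\varepsilon_k}{1-\gamma}. \tag{7}$$

Choose a subsequence along which $\phi(w^k)$ tends to $\Lambda:=\limsup_k\phi(w^k)$. Along it, the right side of (7) has upper limit at most $\Lambda-\Lambda=0$. Thus $s_k\to0$ and, by (6), $\phi(x^k)\to\phi^*$ along this subsequence. Since $\|w^k-x^k\|\le s_k$ and $\phi$ is uniformly continuous, $\Lambda=\phi^*$. Hence the whole sequence $\phi(w^k)$ tends to $\phi^*$, and (7) gives $s_k\to0$. □

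The two lemmas combine to give the main result.

**Theorem 3.3.** *Assume (A1)–(A5), and let either procedure be used. Every fully sampled point is optimal for (1) and is the limit of a subsequence of the incumbents.*

*Moreover, in each of the following cases every accumulation point of $\{w^k\}$ is fully sampled, hence optimal, and $f(w^k)\to\min_{\mathcal X}f$.*

*(a) For some $T$, every scenario is solved at least once in any $T$ consecutive iterations. This includes full and cyclic sampling.*

*(b) For some $p_0>0$ and all $k$ and $\omega$, the conditional probability of $\omega\in\Omega^k$, given the history up to the computation of $x^k$, is at least $p_0$. This includes Bernoulli sampling. Here the conclusion holds almost surely.*

*(c) Every $\mathcal J_\omega$ is infinite, and either $P\succ0$ or $\{w^k\}$ converges.*

*Proof.* Since $s_k\to0$, the candidates and the incumbents have the same accumulation points. If $\hat x$ is fully sampled, the two lemmas give

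$$f(\hat x)=\phi(\hat x)=\min_{\mathcal X}\phi\le\min_{\mathcal X}f .$$

This proves the first assertion. For the second, we show that every accumulation point $\hat x$ is fully sampled. Convergence of $f(w^k)$ then follows by compactness and continuity.

(a) Let $w^k\to\hat x$ along $\mathcal K$. Since $\|w^k-w^{k-1}\|\le s_k\to0$, all of $x^{k+1},\dots,x^{k+T}$ tend to $\hat x$ along $\mathcal K$. Each scenario is solved at one of these points.

(b) Lévy's extension of the Borel–Cantelli lemma [15, §12.15] states that adapted events $E_k$ occur infinitely often, almost surely, on the event $\sum_k\mathbb P(E_k\mid\mathcal F_{k-1})=\infty$. Apply it to $E_k=\{x^k\in U,\ \omega\in\Omega^k\}$, for each $\omega$ and each of the countably many open balls $U$ with rational center and radius. Almost surely, every scenario is solved infinitely often in each such ball that the candidates visit infinitely often. This includes every such ball containing $\hat x$.

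(c) If $P\succ0$, then $\phi$ is strictly convex, so Lemma 3.2 forces $\{w^k\}$ to converge. If $\{w^k\}$ converges, every subsequence of $\{x^k\}$ has the same limit. □

## 4 Counterexamples for Unrestricted Sampling

The additional hypothesis in Theorem 3.3(c) cannot simply be dropped.

**Proposition 4.1.** *For each of the two procedures, there are an instance, a choice of $\sigma$, $L$ and $w^0$, and a deterministic sequence $\{\Omega^k\}$ with the following properties for every $\gamma\in(0,1)$. Assumptions (A1)–(A5) hold, every $\mathcal J_\omega$ is infinite, and every incumbent is at distance at least $1$ from the optimal set. In the partition-based example, PDAS uses the Aggressive-Dual rule of [3], which releases all indices with negative multipliers.*

Both instances have a singular $P$ and a scenario-dependent $C$, as (1) permits. The iterates travel back and forth ever more slowly, and each scenario is solved at only one end of the path. Consequently, no point is fully sampled. The Aggressive-Dual rule is the one adopted for the bundle experiments in [3].

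## 5 Conclusions

The convergence of both algorithms follows from two facts: the incumbents minimize the limiting approximation, and that approximation is exact at fully sampled points. Under (A1)–(A5), this gives $f(w^k)\to\min_{\mathcal X} f$ for full and cyclic sampling, and almost surely for Bernoulli sampling. Solving every scenario infinitely often suffices when $P\succ0$, but not in general. Like the analysis in [3], ours retains all minorants.

## A Proof of Proposition 4.1

We use three observations.

- **(O1)** If $f^k=f^{k-1}$, step $k$ is serious, because $\delta_k\ge0$.
- **(O2)** Suppose $m\le f^{k-1}$ on $\mathcal X$, with equality at the minimizer of $m+\frac\sigma2\|\cdot-w^{k-1}\|^2$ over $\mathcal X$. Then that minimizer is $x^k$.
- **(O3)** If $|\zeta|\le0.13|\zeta'|$ and $|z|\le2|\zeta|$, then $(z-\zeta')^2-(z-\zeta)^2\ge(0.74^2-0.39^2)\zeta'^2\ge0.39\,\zeta'^2$.

We define $\Omega^k$ in terms of $x^k$. The runs are deterministic, so this defines a fixed sequence of sets.

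### A.1 Dual-based Procedure

*The instance.* Let $x=(t,u,z_+,z_-)\in[-3,3]\times[0,1]\times[-10,10]^2$ and $q=\frac94(z_+^2+z_-^2)$. The scenarios $\omega=\pm1$ are equally likely. Put $\theta=1/100$, $Q=\operatorname{diag}(\theta,1,1)$, $d=0$ and $D=I$. The bounds are $|y_i|\le20$, and the right-hand side is

$$\rho_\omega(x)=(t+\omega(u-1),\ z_\omega,\ 2\omega).$$

Then $f=\frac\theta2(t^2+(u-1)^2)+\frac52(z_+^2+z_-^2)+2$, whose minimizer has $u=1$. We show that all iterates have $u=0$.

Write $\|v\|_Q^2=v^\top Qv$. The dual solution stored at a right-hand side $\rho'$ has objective $\frac12\|\rho_\omega(x)\|_Q^2-\frac12\|\rho_\omega(x)-\rho'\|_Q^2$. The procedure therefore selects the nearest stored right-hand side.

*The sampling rule.* Take $\sigma=\frac12$, $L=-20$ and $w^0=(2,0,10,10)$, so that $x^1=(2,0,1,1)$. Solve number $n$ is for scenario $\omega_n=(-1)^{n+1}$. Define $r_n$ and $\zeta_n$ by writing $\omega_nt=1+r_n$ and $z_{\omega_n}=\zeta_n$ at its candidate. When $u=0$, it stores $\rho^n=(\omega_nr_n,\zeta_n,2\omega_n)$.

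Solve $1$ occurs at $k=1$. Solve $n+1$ occurs at the first later candidate with $\omega_{n+1}t>1+r_n$. In all other iterations, $\Omega^k=\emptyset$. Put $r_0=-1$ and $\zeta_0=1$; these values account for scenario $-1$ initially borrowing $\rho^1$.

*The induction.* We claim that

$$0<r_j-r_{j-1}\le2\theta^{j-1}\quad(1\le j\le n),\qquad 0.09\le|\zeta_j/\zeta_{j-2}|\le0.13\quad(2\le j\le n), \tag{8}$$

and that the incumbent just after solve $n$ has $\omega_nt\ge1$ and lies in

$$R_n=\{x\in\mathcal X\mid u=0,\ |z_{\omega_j}|\le2|\zeta_j|\text{ for }j=n-1,n\}.$$

The first minorant increases in $z_\pm$, so the first step is serious and the claim holds for $n=1$. Assume it for $n$. By (8), for $1\le i\le j\le n$ we have $1\le r_j\le1.1$, $r_j-r_i\le3\theta^i$ and $\theta^i\le\zeta_i^2\le1$.

Let $x\in R_n$, let $j\in\{n-1,n\}$ be positive, and put $\rho=\rho_{\omega_j}(x)$. Then $\|\rho-\rho^j\|_Q^2<10$, whereas vectors stored by the other scenario are at squared distance at least $16$. For an older vector $\rho^i$ of the same scenario, (O3) gives

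$$\|\rho-\rho^i\|_Q^2-\|\rho-\rho^j\|_Q^2\ge0.39\zeta_i^2-12\theta(r_j-r_i)\ge0.03\,\theta^i>0.$$

Thus each scenario selects its latest vector throughout $R_n$; when $n=1$, both select $\rho^1$. On $R_n$, the resulting minorant $\ell$ dominates all earlier ones and is at least $-13>L$. So the approximation equals $q+\ell$ there.

The slope of $\ell$ in $u$ is $\frac\theta2(r_n+r_{n-1})\ge0$. The proximal step for $q+\ell$ therefore keeps $u=0$ and acts by

$$t\mapsto t-\theta\omega_n(r_n-r_{n-1}),\qquad z_{\omega_j}\mapsto(z_{\omega_j}-\zeta_j)/10\quad(j=n-1,n).$$

Up to and including the next solve, these points lie in $R_n$. By (O2) they are the candidates, and by (O1) the steps before that solve are serious.

The coordinate $t$ moves at a constant positive speed of at most $0.02$. Hence solve $n+1$ does occur, after more than three steps, and $0<r_{n+1}-r_n\le\theta(r_n-r_{n-1})$. From the second step on, $z_{\omega_j}/\zeta_j\in[-0.13,-0.09]$. This proves (8) for $n+1$. It also shows that both the last candidate and the preceding incumbent lie in $R_{n+1}$ and have $\omega_{n+1}t\ge1$. The induction is complete, whether the last step is serious or null. □

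### A.2 Partition-based Procedure

*The instance.* Put $r_n=101^{-n}$ and $\eta=2r_1/37$, and let $M$ be a large constant. Terms $O(1)$ are bounded independently of $M$, $k$ and $x$. Let $x=(t,u,z)\in[-2,2]\times[0,1]\times[-10,10]$ and

$$4q=\tfrac92z^2-10z-2r_1t+120\eta u.$$

The second-stage variables are $(a,b,e,v,y_1,y_2)$, with $0\le y_1\le4$ and $0\le y_2\le1$. The other bounds are wide enough never to be active. The strictly convex objective is

$$\tfrac18v^2+\tfrac14(10v+2r_1e)+\tfrac\eta2(a^2+b^2+e^2)+\eta G,\qquad G=\tfrac12(y_1+y_2-a)^2+\tfrac12(y_2/M+b)^2.$$

There are four equally likely scenarios, $A_\tau$ and $E_\tau$ for $\tau=\pm1$. The equality constraints set $e=t$, $v=z$, and

$$(a,b)=(4-3\tau t,\ M)\ \text{ in }A_\tau,\qquad(a,b)=(-\tau t,\ 34-\tau t-u)\ \text{ in }E_\tau.$$

In $E_\tau$, the minimum of $G$ is $\frac12\min(a,0)^2+\frac12b^2$. Hence $\partial f/\partial u=\eta(u-4)<0$, and every optimal solution has $u=1$. Again we show that all iterates have $u=0$.

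*The sampling rule.* Take $\sigma=\frac14$, $L=-20$ and $w^0=(1-r_1,0,0)$, so that $x^1=(1+r_1,0,1)$. If the candidate has $\tau t>1$, solve $A_{-\tau}$ and $E_\tau$. Otherwise solve nothing. For $1<\tau t\le1.01$, both $y_i$ are at their upper bounds in $A_{-\tau}$ and at their lower bounds in $E_\tau$. These are the only two partitions that will be stored.

*The minorants.* At the lower partition, the multipliers are $-\eta a$ and $\eta(b/M-a)$. PDAS stops after at most one step, with

$$G=\tfrac12(a^2+b^2)\ \text{ if }a\le0,\qquad G=\tfrac12b^2\ \text{ if }0<a\le b/M,\qquad G=0\ \text{ if }a>b/M.$$

At the upper partition, the multipliers are $\eta(a-5)$ and $\eta(a-5-b/M-M^{-2})$. If $a<5$, both variables are released and $G=0$. If only the second multiplier is negative, releasing $y_2$ increases the first, and PDAS stops. Every partition encountered leaves $a,b,e,v$ inactive and is therefore regular, so (A5) holds.

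By duality, each output gives the tangent plane to the convex quadratic value function of its partition, that is, of the QP with the active bounds imposed as equalities and the other bounds dropped.

At a candidate with $T=\tau t\in(1,1.01]$, the selected values of $G$ for $A_\tau,A_{-\tau},E_\tau,E_{-\tau}$ are, respectively,

$$\tfrac12M^2,\qquad \tfrac12(3T-1)^2+\tfrac12(M+1/M)^2,\qquad \tfrac12T^2+\tfrac12(34-T-u)^2,\qquad 0.$$

Adding the four value functions to $4q$ gives

$$c_M+5z^2+r_1(T-1)^2+\eta u(18+T+\tfrac32u),$$

where the constant $c_M=2\eta M^2+O(1)$ does not depend on $\tau$. Put $\tau_n=(-1)^{n+1}$. At a candidate $(\tau_n(1+r_n),0,\zeta_n)$, the function $4(q+\ell^k)$ is thus

$$m_n=c_M+5z^2-\tfrac12(z-\zeta_n)^2+2r_{n+1}(\tau_nt-1-r_n/2)+\eta(19+r_n)u.$$

At a candidate with $|t|<1$, one of $A_{\pm1}$ has $1<a\le4$. Both PDAS calls give $G=0$ for that scenario, so its minorant is at most $\frac12\eta M^2+O(1)$ on $\mathcal X$. Bounding the other three by their recourse functions gives $4\ell^k\le\frac32\eta M^2+O(1)$. Fix $M$ so large that all such $\ell^k$, and the constant $L$, lie below $\ell^1$ on $\mathcal X$. Iterations with $|t|<1$ then leave the approximation unchanged and are serious.

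*The induction.* We claim that the $n$th sampling iteration has candidate $(\tau_n(1+r_n),0,\zeta_n)$ and preceding incumbent $(\tau_n(1-r_n),0,z)$ with $z/\zeta_n\in[0,1]$. Here $\zeta_1=1$ and $\zeta_j/\zeta_{j-1}\in[-\frac19,-\frac1{10}]$ for $2\le j\le n$. This holds for $n=1$. Assume it up to $n$.

On the part of $\mathcal X$ where $u=0$ and $|z|\le|\zeta_n|$, (O3) gives, for $j<n$,

$$m_n-m_j\ge0.19\zeta_j^2-16r_{j+1}\ge0.19\cdot100^{1-j}-16\cdot101^{-j-1}>0.$$

So the updated approximation equals $m_n/4$ there. It is larger at the candidate than at the incumbent, and the step is null. By (O1) and (O2), the following steps keep $u=0$ and act by

$$t\mapsto t-2\tau_nr_{n+1},\qquad z\mapsto(z-\zeta_n)/10.$$

After $101^{n+1}-51$ serious steps, $t=\tau_{n+1}(1-r_{n+1})$. The next candidate has $t=\tau_{n+1}(1+r_{n+1})$. Meanwhile, $z/\zeta_n$ decreases toward $-\frac19$ and is at most $-\frac1{10}$ from the second step on. This proves the claim for $n+1$. Both ends are visited infinitely often, so all four scenarios are solved infinitely often. □

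*Remark A.1.* Empty samples are not essential. Add a scenario of probability $\frac12$ that is solved in every iteration, and halve $q$, $\sigma$ and the other probabilities. Give it the constant right-hand side $(0,0,15)$ in §A.1, or $(a,b,e,v)=(-1,1,0,0)$ in §A.2. The iterates do not change.
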